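# Approximating the Bounded Edges Postman Problem Below 2 When No Edge Has Equal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bounded edges postman problem, a tour of a mixed graph must traverse each arc exactly once and each edge $e$ between $l_e$ and $u_e$ times. If $l_e<u_e$ for every edge, a 2-approximation algorithm is known. We ask whether this factor can be improved, and we show that it can. For $l<u$ we obtain the guarantee $2-\frac1{36\alpha+1}+\epsilon$, where $\alpha$ is any guarantee for the asymmetric traveling salesman problem relative to the Held–Karp bound. The best reported $\alpha$ gives $2-\frac1{443}$. If the cost of an edge may depend on its direction, the factor 2 is optimal, assuming the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $l_e=u_e$ is allowed, even feasibility is NP-complete.

**Keywords:** *postman problem, traversal bounds, local search, approximation algorithm*

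## 1 Preliminaries

Our graphs may have parallel edges, but no loops. Each edge $e$ gives rise to two opposite arcs $e^+$ and $e^-$. For a vector $x$ on these arcs, the *net flow* on $e$ is $\bar x_e=x_{e^+}-x_{e^-}$. Given lengths $w$, we write $w(x)=\sum_a w_ax_a$.

A *circulation* is a nonnegative rational vector on the arcs of a digraph, with inflow equal to outflow at every vertex. An edge or arc *crosses* a set $S$ if it has exactly one end in $S$. We write $d_x(S)$ for the flow leaving $S$, which is half of the flow crossing $S$. The *connectivity* of two vertices is the minimum of $d_x(S)$ over the sets $S$ that contain exactly one of them. For a set $T$ of vertices, a *$T$-join* is an edge set whose odd-degree vertices are those of $T$. A set $S$ is *$T$-odd* or *$T$-even* according to the parity of $|S\cap T|$.

A *metric* is a nonnegative length function on a complete digraph that satisfies the triangle inequality. It need not be symmetric. The *Held–Karp bound* $\mathrm{HK}(S)$ is the minimum length of a circulation $x$ on $S$ with $d_x(U)\ge1$ for all $\emptyset\ne U\subsetneq S$. For a family $\mathcal P$ of sets, $\mathrm{HK}(\mathcal P)$ is the sum of their bounds.

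To *split off* a vertex $s$, we pair all the flow entering $s$ with the flow leaving it. An amount paired on $(v,s)$ and $(s,v')$ is moved to $(v,v')$, or discarded if $v=v'$. In a metric this does not increase the length.

**Lemma 1 (Frank [4], Jackson [8])** *Any vertex of a circulation can be split off without changing the connectivity of any two other vertices.*

The paired amounts solve a linear program whose constraints can be separated by minimum cuts, so they can be found in polynomial time [6].

**Lemma 2 (Svensson, Tarnawski, and Végh [14])** *There are a constant $\alpha\ge1$ and a polynomial-time algorithm that, given a metric on $S$, finds a closed walk through all of $S$ with length at most $\alpha\,\mathrm{HK}(S)$.*

Traub and Vygen [15] obtained every $\alpha>22$, and Vygen [17] obtained $\alpha<15$. A recent preprint of Hajiaghayi and Yun [7] gives $\alpha=12.27$.

## 2 The Bounded Edges Postman Problem

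When each arc of a mixed graph is traversed exactly once, the arcs can be replaced by demands at the vertices. We use the resulting formulation of Zaragoza Martínez [18]. A *bounded tour* of $(G,l,u,b)$ is a nonnegative integral vector $x$ on the arcs $e^+,e^-$ with net inflow $b_v$ at each vertex $v$, and with $l_e\le x_{e^+}+x_{e^-}\le u_e$ for each edge $e$. Its cost is $\sum_e c_e(x_{e^+}+x_{e^-})$. As in [18], connectivity is not a separate requirement. It is automatic if the mixed graph is connected and $l\ge\mathbf 1$.

**Problem:** Minimum bounded edges postman problem.
**Input:** A graph $G=(V,E)$, integral bounds $\mathbf 0\le l\le u$ (with $u_e=+\infty$ allowed), demands $b\in\mathbb Z^V$, and costs $c\in\mathbb Q_+^E$.
**Output:** A bounded tour of minimum cost $C^*$, if one exists.

The case $l=\mathbf 1$, $u=+\infty$ was studied by Veerasamy [16] and by Zaragoza Martínez [18], who gave a $\frac43$-approximation algorithm for it. The latter paper also reports a guarantee of 2 when $l<u$, meaning that $l_e<u_e$ for all $e$. It leaves open the case where equal bounds are allowed.

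We ask a different question: *is 2 the right factor when $l<u$?* Consider the simplest bounds, $l=\mathbf 1$ and $u=\mathbf 2$. The undirected Chinese postman can always respect them at no extra cost. Every feasible tour is now a 2-approximation, so the question is whether an efficient algorithm can guarantee more than an arbitrary tour does.

Our main result, Theorem 3, says that it can, for all bounds $l<u$. Theorem 4 shows, under a complexity hypothesis, that this depends on each edge having the same cost in both directions. Theorem 1 settles the open case of [18].

## 3 Flow Formulation and Relaxation

Suppose that $l<u$. A *feasible flow* is a vector $f\in\mathbb Z^E$ of net flows that meets the demands and has $|f_e|\le u_e$ for all $e$. The fewest traversals of $e$ that produce net flow $k$ and respect the lower bound is

$$\phi_e(k)=\min\{n\in\mathbb Z:\ n\ge\max(|k|,l_e),\ n\equiv k \pmod 2\}.$$

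Since $l_e<u_e$, we have $\phi_e(k)\le u_e$ exactly when $|k|\le u_e$. Thus feasibility is a network flow problem, and

$$C^*=\min\Big\{C(f)=\sum_e c_e\phi_e(f_e):\ f\text{ is a feasible flow}\Big\}.\tag{1}$$

Replacing $\phi_e(k)$ by the convex function $\max(|k|,l_e)$ gives a minimum cost flow problem with value $C^0\le C^*$. The two functions agree if $l_e=0$, and otherwise they differ by at most 1. Hence an optimal flow of this relaxation has $C(f)\le2C^0$. We call this algorithm ROUND. It loses more than a factor of $\frac32$ only on edges with $l_e=1$ and $f_e=0$, which must be traversed back and forth.

The odd-cut constraints of [18] do not improve this bound. They require $l(\delta(S))+1$ traversals of each cut $\delta(S)$ for which $b(S)+l(\delta(S))$ is odd. Take a triangle $v_1v_2v_3$ with $l=\mathbf 1$, $u=\mathbf 2$, and $b=(-2,-2,4)$. Let $v_1v_2$ have cost 1 and the other edges cost 0. The only feasible flow is zero on $v_1v_2$, so $C^*=2$ and $C^0=1$, but no cut is odd.

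## 4 Complexity

We use two gadgets, both made of edges with bounds $l_e=1$ and $u_e=2$.

- A *unit arc* from $v$ to $v'$ is a path $(v,s,v')$ of two edges of cost 0. We add $-1,3,-2$ to the demands of $v,s,v'$. The net flows along the path are then $j+1$ and $j-2$ for some integer $j$, and the bounds allow precisely $j\in\{0,1\}$.
- A *double arc* from $v$ to $v'$ is a single edge. We add $1,-1$ to the demands of $v,v'$, and we write its net flow as $j-1$. It is traversed once backward if $j=0$, once in each direction if $j=1$, and once forward if $j=2$.

Each gadget acts on the rest of the network as an arc carrying $j$ units. We always attach a double arc to two unit arcs, so that $0\le j\le2$.

**Theorem 1** *Deciding whether a bounded tour exists is NP-complete, even if all bounds belong to $\{1,2\}$. If $l=\mathbf 1$ and $u=\mathbf 2$, there is a constant $\epsilon_0>0$ such that approximating $C^*$ within $1+\epsilon_0$ is NP-hard.*

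**Proof.** Feasibility is an integer program, so it is in NP. Consider an instance of three-dimensional matching with classes $A_1,A_2,A_3$ of size $n$ and with $m$ triples. Petrank [11] proved that, for some constant $\epsilon>0$ and with $m=O(n)$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings have size at most $(1-\epsilon)n$.

Each element of $A_1$ supplies two units, and each element of $A_2\cup A_3$ demands one. Each triple becomes a vertex. It receives a double arc of cost 1 from its element in $A_1$, and it sends unit arcs to its other two elements.

If $s$ double arcs carry $j=1$, the tour costs $m+s$, and the triples with $j=2$ form a matching of size $n-s/2$. Conversely, a perfect matching gives a tour with $s=0$. So either $C^*=m$, or every tour costs at least $m+2\epsilon n$. This proves the second statement. Lowering the upper bounds of the double arcs to 1 forces $s=0$ and proves the first. □

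## 5 The Eulerian $T$-Join Problem

Our algorithm needs a $T$-join that lies in the support of a cheap circulation.

**Problem:** Minimum Eulerian $T$-join.
**Input:** A digraph, lengths $w$ with no negative circuit, and a set $T$ of an even number of vertices.
**Output:** A shortest integral circulation whose support, with directions ignored, contains a $T$-join.

This resembles the asymmetric Steiner multicycle problem, for which Fernandes, Lintzmayer, and Moura [3] gave a logarithmic guarantee. We need a constant guarantee relative to a fractional solution, and we derive one from Lemma 2. The use of a laminar dual solution, with walks rerouted inside its sets, follows [14, 15].

Fix a metric $w$ on a set $W$, and a partition of $W$ into *groups*. A set is *closed* if it is a union of groups, and *open* otherwise. Let $x$ be a circulation on $W$, let $S$ be nonempty and closed, and let $\frac12\le\tau\le1$. We call $(x,S,\tau)$ *admissible* if

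$$d_x(S)\le\tfrac12,\tag{2}$$
$$d_x(U)\ge\tfrac12\quad\text{for all }\emptyset\ne U\subsetneq S,\tag{3}$$
$$d_x(U)\ge\tau\quad\text{for all open }U\subseteq S.\tag{4}$$

**Lemma 3** *From an admissible triple $(x,S,\tau)$ we can compute an admissible triple $(x',S,\tau')$ with $\tau'\le\tau$ such that $x'$ differs from $x$ only on arcs inside $S$,*

$$w(x')+\tfrac13(\tau-\tau')\,\mathrm{HK}(S)\le w(x),$$

*and either $\tau'=\frac12$ or some inequality (3) is tight for $x'$.*

**Proof.** If $\mathrm{HK}(S)=0$, take $x'=x$ and $\tau'=\frac12$. Otherwise, minimize $w(x')-\frac13\tau'\,\mathrm{HK}(S)$ over all admissible triples with $\tau'\le\tau$ that agree with $x$ on the arcs not inside $S$. This is a linear program, and $(x,\tau)$ is feasible for it, so the displayed inequality holds.

Suppose that $\tau'>\frac12$ and that $\kappa=\min\{d_{x'}(U):\emptyset\ne U\subsetneq S\}>\frac12$. We derive a contradiction by constructing a Held–Karp solution of length less than $\mathrm{HK}(S)$.

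Let $B$ be the set of arcs inside $S$ on which $x'$ is positive. The digraph $(S,B)$ is strongly connected, because $\kappa>d_{x'}(S)$. Call an open set $U\subseteq S$ *tight* if $d_{x'}(U)=\tau'$. Complementary slackness gives potentials $\pi$ and multipliers $y_U\ge0$ on the tight sets with

$$\sum_U y_U\le\tfrac13\mathrm{HK}(S),\qquad w_{vv'}=\pi_{v'}-\pi_v+\tfrac12\sum_{U:\,(v,v')\text{ crosses }U}y_U\quad\text{for }(v,v')\in B.\tag{5}$$

Among such vectors $y$, choose one that minimizes $\sum_U y_U|U|(|S|+1-|U|)$. We claim that its support $\mathcal L$ is laminar. Suppose that $U,U'\in\mathcal L$ intersect and that neither contains the other. One of the pairs $(U\cap U',U\cup U')$ and $(U\setminus U',U'\setminus U)$ consists of two open sets, since a closed set from each pair would produce $U$ or $U'$ by a union or a difference. No arc crosses this new pair more often than it crosses $(U,U')$. By (4), both new sets are tight, and each arc with positive flow crosses the two pairs equally often. Moving weight to the new pair preserves (5) and decreases the chosen sum, a contradiction.

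Next let $L\in\mathcal L$. Suppose that some positive flow enters $L$ at $v_1$ and some leaves $L$ from $v_2$. We claim that $B$ contains a walk from $v_1$ to $v_2$ inside $L$. Otherwise, let $U$ be the set of vertices reachable from $v_1$ inside $L$. All flow leaving $U$ leaves $L$, and some other flow leaves $L$ from $v_2$. Hence $d_{x'}(U)<\tau'$. Considering entering flow gives $d_{x'}(L\setminus U)<\tau'$ in the same way. By (4), both sets are closed, which is impossible because $L$ is open.

It follows that any $v,v'\in S$ are joined by a walk $P_{vv'}$ in $B$ that crosses each $L\in\mathcal L$ at most

$$2+[v\in L]+[v'\in L]\tag{6}$$

times, where brackets denote indicators. To obtain it, start with any walk and process the sets of $\mathcal L$ from largest to smallest. If the walk enters $L$ and later leaves it, replace the part between its first entry and its last exit by a walk inside $L$. Then (6) holds for $L$, and by laminarity later replacements add no crossings of $L$.

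Now contract $W\setminus S$ to a vertex $r$, which is isolated if $W=S$. Split off $r$ by Lemma 1, and route each amount moved to $(v,v')$ along $P_{vv'}$. The result is a circulation $q$ on $B$ with $d_q(U)\ge\kappa$ for all $\emptyset\ne U\subsetneq S$.

The walks carry a total of at most $d_{x'}(S)$. Those that start or end in $L$ replace flow between $L$ and $r$. By (6), the flow of $q$ crossing any $L\in\mathcal L$ is therefore at most $2\tau'+2d_{x'}(S)\le3$. The potentials in (5) cancel on a circulation, so $w(q)\le\frac32\sum_U y_U\le\frac12\mathrm{HK}(S)$. Then $q/\kappa$ is a Held–Karp solution of length less than $\mathrm{HK}(S)$. □

For $v\in S$, let $x^{S\to v}$ be the circulation on $(W\setminus S)\cup\{v\}$ obtained by contracting $S$ and placing the contracted vertex at $v$.

We also need to *remove* a vertex $s$ from a set $S$ that satisfies (2) and (3), where $|S|\ge2$. Contract $W\setminus S$ to a vertex $r$, keeping parallel arcs distinct, and split off $s$. By (2) and (3), each $v\in S\setminus\{s\}$ has connectivity $d_x(S)$ with $r$. This is preserved, so no flow from $r$ is paired with flow into $r$. Undoing the contraction gives a circulation $\tilde x$ on $W\setminus\{s\}$ with

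$$w(\tilde x)\le w(x),\qquad \tilde x^{\,S\setminus\{s\}\to v}=x^{S\to v}\quad\text{for all }v\in S\setminus\{s\}.\tag{7}$$

Connectivities in the contracted digraph are unchanged. In particular, $S\setminus\{s\}$ satisfies (2) and (3) for $\tilde x$.

**Lemma 4** *From an admissible triple $(x,S,\tau)$ we can compute a vertex $v\in S$ and a partition $\mathcal P$ of $S$ into closed sets such that*

$$w(x^{S\to v})+\tfrac13(\tau-\tfrac12)\,\mathrm{HK}(\mathcal P)\le w(x).$$

**Proof.** We use induction on $|S|$. Obtain $(x',S,\tau')$ from Lemma 3, and note that $(x')^{S\to v}=x^{S\to v}$ for every $v\in S$. If $\tau'=\frac12$, remove vertices from $S$ until only one vertex $v$ remains. By (7), $w(x^{S\to v})\le w(x')$, so we can take $\mathcal P=\{S\}$.

Otherwise, some $\emptyset\ne U\subsetneq S$ has $d_{x'}(U)=\frac12$. It is closed by (4), and $(x',U,\tau')$ is admissible. Induction gives a vertex $s\in U$ and a partition $\mathcal P_1$ of $U$.

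Every cut of $(x')^{U\to s}$ is a cut of $x'$. Hence we may remove $s$ from $(S\setminus U)\cup\{s\}$, and the resulting circulation $x''$ makes $(x'',S\setminus U,\tau')$ admissible. Induction now gives a vertex $v$ and a partition $\mathcal P_2$ of $S\setminus U$. Adding the inequalities and using (7), we get

$$w(x^{S\to v})+\tfrac13(\tau'-\tfrac12)\,\mathrm{HK}(\mathcal P_1\cup\mathcal P_2)+\tfrac13(\tau-\tau')\,\mathrm{HK}(S)\le w(x).$$

Let $\mathcal P$ be whichever of $\mathcal P_1\cup\mathcal P_2$ and $\{S\}$ has the smaller Held–Karp bound. □

**Theorem 2** *Let $w$ be lengths with no negative circuit, and let $X$ be a circulation with $d_X(S)\ge1$ for every $T$-odd set $S$. In polynomial time we can find an integral circulation $h$ whose support contains a $T$-join and whose length satisfies $w(h)\le6\alpha\,w(X)$.*

**Proof.** Shifting by a potential makes $w$ nonnegative and changes the length of no circulation. Each component of the support of $X$ is strongly connected and $T$-even. We treat each component $W$ separately, in its shortest path metric.

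Put two vertices in the same group if their connectivity is at least 1. The groups are the components of a Gomory–Hu tree [5] after its edges of value less than 1 are deleted. Each deleted edge defines a $T$-even cut, so every group is $T$-even.

Choose an inclusionwise minimal nonempty set $S$ with $d_X(S)\le\frac12$. Then $(X,S,1)$ is admissible. Lemma 4 gives $v$ and $\mathcal P$ with $w(X^{S\to v})+\frac16\mathrm{HK}(\mathcal P)\le w(X)$. Split off $v$ from $X^{S\to v}$, and repeat on $W\setminus S$. Neither contraction nor splitting decreases the connectivities within the remaining groups.

We end with a partition of $W$ into $T$-even sets whose Held–Karp bounds add up to at most six times the original length. Apply Lemma 2 to each part, and expand the arcs into shortest paths. Every component of the resulting circulation is $T$-even, so its support contains a $T$-join.

The recursion solves $O(|W|)$ linear programs. All are separable by minimum cuts, and their constraint matrices have bounded integral entries. If we take basic solutions, each program increases the common denominator and the magnitude of the data by a factor with polynomially many bits. The total time is therefore polynomial. □

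## 6 Our Algorithm

We describe an algorithm called REORIENT for instances with $l<u$. It keeps a preferred direction for each edge with $l_e=1$, and it improves these directions by local search. The objective is a modification of the true cost, as in non-oblivious local search [9].

Finding an improvement amounts to finding a negative circuit in a mixed graph, which is NP-complete in general [1]. We therefore test only a few candidates, and we show that their failure bounds $C^*$ from below.

Fix $\epsilon>0$. If $C^0=0$, then ROUND is optimal, so assume that $C^0>0$. Let

$$\gamma=18\alpha,\qquad\lambda=\frac{\gamma}{4\gamma+1},\qquad\rho=2-\frac1{2\gamma+1},\qquad\eta=\frac{\epsilon C^0}{4|E|}.$$

These values satisfy

$$1-2\lambda=\frac1\rho,\qquad 1+\frac\lambda\gamma=\frac2\rho.\tag{8}$$

Let $E_1=\{e\in E:l_e=1\}$. For a sign vector $\sigma\in\{-1,1\}^{E_1}$, define the convex functions

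$$\psi_e(k)=\begin{cases}\max\{|k|,\ 1+\lambda(1-\sigma_ek)\}&\text{if }e\in E_1,\\ \max\{|k|,\ l_e\}&\text{otherwise.}\end{cases}$$

For $e\in E_1$ we have $\psi_e(0)=1+\lambda$ with either sign, and $\psi_e(\sigma_e)=1$. For every edge $e$ and every integer $k$,

$$\max(|k|,l_e)\le\psi_e(k)\le\max(|k|,l_e)+2\lambda[e\in E_1].\tag{9}$$

Let $F(\sigma)$ be the minimum of $\sum_e c_e\psi_e(f_e)$ over all feasible flows. The linear interpolation of $\psi_e$ on the integers has at most four pieces, so this is a minimum cost flow problem. By (9), $C^0\le F(\sigma)\le(1+2\lambda)C^0$.

Given $\sigma$, let $f$ attain $F(\sigma)$, and put

$$Z=\{e\in E_1:\ f_e=0,\ \lambda c_e\ge\eta\}.$$

Each $e\in Z$ has a *prize* $p_e=\lambda c_e-\eta$. We define a residual digraph $D$ with *tolls* $t$. For $e\notin Z$, it contains the arc $e^\pm$ whenever $|f_e\pm1|\le u_e$, with toll $c_e(\psi_e(f_e\pm1)-\psi_e(f_e))$. For $e\in Z$, it contains both arcs, with toll 0. A circulation $x$ in $D$ is *profitable* if

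$$t(x)<\sum_{e\in Z}p_e|\bar x_e|.$$

**Lemma 5** *Let $x$ be profitable. Obtain $\sigma'$ from $\sigma$ by setting $\sigma'_e=\operatorname{sign}\bar x_e$ for each $e\in Z$ with $\bar x_e\ne0$. Then $F(\sigma')\le F(\sigma)-\eta$.*

**Proof.** By convexity, the tolls of the two arcs of an edge have a nonnegative sum. We may therefore cancel opposite flows and decompose $x$ into circuits that traverse each edge $e$ only in the direction of $\bar x_e$. One of them, say $Q$, has $t(Q)<p(Q\cap Z)$. It contains an edge of $Z$, for otherwise it would improve the optimal flow $f$.

Sending one unit around $Q$ turns $f$ into a feasible flow whose cost under $\sigma'$ is

$$F(\sigma)+t(Q)-\lambda c(Q\cap Z)<F(\sigma)-\eta.\qquad\square$$

Algorithm REORIENT starts from any $\sigma$ and looks for a profitable circulation in three steps. Whenever it finds one, it replaces $\sigma$ by $\sigma'$, recomputes $f$, $Z$, and $D$, and starts again.

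First, it looks for a circuit of negative toll in $D$. Such a circuit is profitable.

Second, let $T$ be the set of vertices of odd degree in $Z$. For $S\subseteq V$, let $R(S)$ be the set of arcs of $D$ that cross $S$ and do not come from $Z$. Let $\delta_Z(S)$ be the set of edges of $Z$ that cross $S$. The algorithm solves

$$\begin{aligned}\Lambda=\min\ & t(x)+\sum_{e\in Z}p_ez_e\\ \text{subject to }\ & x(R(S))+z(\delta_Z(S))\ge1\quad\text{for all }T\text{-odd }S,\\ & x\text{ is a circulation in }D,\quad z\in\mathbb Q_+^Z.\end{aligned}\tag{10}$$

This program has the feasible solution $x=\mathbf 0$, $z=\mathbf 1$. It is bounded because the first step failed, and its constraints can be separated in polynomial time [10]. We take an optimal solution $(x,z)$ with no opposite flows on the edges of $Z$, and we test whether $x$ is profitable.

Third, give both arcs of each $e\in Z$ the length $w=p_e/2$, and let $w=t$ on all other arcs. Since $w\ge t$, no circuit has negative length. Obtain $X$ from $2x$ by adding $z_e$ to both arcs of each $e\in Z$. Then $d_X(S)\ge1$ for every $T$-odd set $S$. Theorem 2 gives an integral circulation $h$ and a $T$-join $J\subseteq E$ such that each edge of $J$ has an arc with $h_a\ge1$.

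Since $Z$ is also a $T$-join, $J\triangle Z$ has even degrees. Let $g\in\{-1,0,1\}^E$ be the net flow of an Eulerian orientation of $J\triangle Z$. We construct two circulations $h^+$ and $h^-$ in $D$, with net flows $\bar h+g$ and $\bar h-g$, as follows:

- For $e\in J\setminus Z$, choose an arc of $e$ with $h_a\ge1$. Increase its flow by 1 in one circulation and decrease it by 1 in the other.
- For $e\in Z\setminus J$, add one unit to the appropriate arc in each circulation.

Adding and subtracting a flow in this way is familiar from nowhere-zero flows; see [2]. The algorithm tests $h^+$ and $h^-$. If neither is profitable, it outputs the tour given by $f$.

**Lemma 6** *When* REORIENT *stops, $p(Z)\le\gamma\Lambda$.*

**Proof.** Since $x$ is not profitable,

$$w(X)=2t(x)+\sum_{e\in Z}p_e|\bar x_e|+\sum_{e\in Z}p_ez_e\le3\Lambda.$$

Thus $w(h)\le18\alpha\Lambda=\gamma\Lambda$. For each $e\in Z$ we have

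$$\tfrac12\big(|\bar h_e+g_e|+|\bar h_e-g_e|\big)=\max(|\bar h_e|,|g_e|)\ge1-\tfrac12(h_{e^+}+h_{e^-}).$$

Indeed, the maximum is an integer, and if it is zero, then $e\in J$ and $h_{e^+}=h_{e^-}\ge1$.

The average toll of $h^+$ and $h^-$ is $t(h)$. Neither circulation is profitable, so

$$t(h)\ge p(Z)-\tfrac12\sum_{e\in Z}p_e(h_{e^+}+h_{e^-}).$$

This says that $p(Z)\le w(h)$. □

**Theorem 3** *For every $\epsilon>0$,* REORIENT *is a polynomial-time $\left(2-\frac1{36\alpha+1}+\epsilon\right)$-approximation algorithm for the minimum bounded edges postman problem with $l<u$.*

**Proof.** By Lemma 5, the vector $\sigma$ changes at most $2\lambda C^0/\eta\le2|E|/\epsilon$ times. Each iteration takes polynomial time.

Consider the last iteration, and let $f^*$ be optimal for (1). Let $x^*$ be the circulation in $D$ with net flow $f^*-f$ and no opposite flows. For $e\in Z$, let $z^*_e=1$ if $f^*_e$ is even, and let $z^*_e=0$ otherwise.

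We claim that $(x^*,z^*)$ is feasible for (10). If $S$ is $T$-odd, then $|\delta_Z(S)|$ is odd. If in addition $z^*(\delta_Z(S))=0$, then $f^*-f$ is odd on every edge of $\delta_Z(S)$. Its net flow across $S$ is zero, so it is nonzero on some other edge crossing $S$. Hence $x^*(R(S))\ge1$.

For $e\in Z$ we have $p_ez^*_e\le c_e(\phi_e(f^*_e)-1)$. For $e\notin Z$, convexity bounds the toll paid by $x^*$ on $e$ by $c_e(\psi_e(f^*_e)-\psi_e(f_e))$, and (9) gives $\psi_e(f^*_e)\le\phi_e(f_e^*)+2\lambda[e\in E_1]$. Adding these bounds gives

$$\Lambda\le C^*-c(Z)-\sum_{e\notin Z}c_e\big(\psi_e(f_e)-2\lambda[e\in E_1]\big).$$

By Lemma 6,

$$C^*\ge\sum_{e\in Z}\Big(c_e+\frac{p_e}\gamma\Big)+\sum_{e\notin Z}c_e\big(\psi_e(f_e)-2\lambda[e\in E_1]\big).\tag{11}$$

Using (8), we check that the term of each edge $e$ in (11) is at least $c_e\phi_e(f_e)/\rho-2\eta$.

- If $e\in Z$, then $\phi_e(f_e)=2$, and the term is $2c_e/\rho-\eta/\gamma$.
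- If $e\in E_1$ and $f_e\ne0$, then $\phi_e(f_e)=|f_e|$, and the term is at least $c_e(|f_e|-2\lambda)\ge c_e|f_e|/\rho$.
- If $e\in E_1\setminus Z$ and $f_e=0$, then $\lambda c_e<\eta$. The term is $(1-\lambda)c_e\ge(1+\lambda)c_e-2\eta\ge2c_e/\rho-2\eta$.
- If $e\notin E_1$, then $\psi_e(f_e)\ge\frac23\phi_e(f_e)$, and $\rho\ge\frac32$.

Therefore $C(f)\le\rho(C^*+2\eta|E|)\le(\rho+\epsilon)C^*$. □

For small $\epsilon$, the algorithm of [15] gives a guarantee of $2-\frac1{794}$, and that of [7] gives $2-\frac1{443}$.

The same proof allows the arcs of the mixed graph to have arbitrary bounds and nonnegative costs. We treat such an arc as an edge outside $E_1$ whose flow is confined to its bounds, with $\phi_e(k)=\psi_e(k)=k$.

## 7 Costs That Depend on the Direction

Suppose now that $e^+$ and $e^-$ have separate costs $c_{e^+},c_{e^-}\ge0$, as in the windy postman problem. Without upper bounds and with $l=\mathbf 1$, Raghavachari and Veerasamy [12] gave a guarantee of $\frac32$ for that problem.

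For $l<u$, algorithm ROUND still has a guarantee of 2. To see this, let $\hat c_e$ be the average of the two costs. Then $n$ traversals with net flow $k$ cost $\hat c_en+\frac12(c_{e^+}-c_{e^-})k$. The relaxation uses $n=\max(|k|,l_e)$. If this differs from $\phi_e(k)$, then $|k|<l_e$. In that case rounding adds $\hat c_e$, while the relaxed cost is at least $\hat c_e(l_e-|k|)\ge\hat c_e$.

The *expansion* of a vertex set in a regular graph is the fraction of its edge ends that belong to edges crossing it. The *small-set expansion hypothesis* of Raghavendra and Steurer [13] states that for every $\xi>0$ there is $\mu>0$ for which it is NP-hard to distinguish two kinds of regular graphs on $n$ vertices:

- (Yes) Some set of $\mu n$ vertices has expansion at most $\xi$.
- (No) Every set of $\mu n$ vertices has expansion at least $1-\xi$.

**Theorem 4** *Assume the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\epsilon\in(0,1)$, the problem with direction-dependent costs has no polynomial-time $(2-\epsilon)$-approximation algorithm, even if $l=\mathbf 1$, $u=\mathbf 2$, and all costs are 0 or 1.*

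**Proof.** Choose $\xi<\epsilon/4$ with $2\mathrm e^4\xi^{\epsilon/4}\le\frac13$, and let $\mu$ be given by the hypothesis. Let $\Gamma$ be a $\Delta$-regular graph on $n$ vertices, with $\mu n\ge2$. Put $m=\mu n\Delta$ and $N=1+\lceil\ln(1/\mu)\rceil$.

Give each vertex of $\Gamma$ a set of $\Delta$ *places*, and create a node $(q,i)$ for each place $q$ and each $0\le i\le N$. A source supplies $m$ units through unit arcs to all nodes $(q,0)$. A sink demands $m$ units through unit arcs from all nodes $(q,N)$.

For each layer $1\le i\le N$ and each vertex of $\Gamma$, choose independently a uniformly random bijection between its places and its edge ends. For each edge of $\Gamma$, whose ends receive places $q$ and $q'$, add a double arc with two new end nodes. Its tail receives unit arcs from $(q,i-1)$ and $(q',i-1)$, and its head sends unit arcs to $(q,i)$ and $(q',i)$. It has forward cost 1 and backward cost 0. Thus it costs 1 if it carries one or two units, and 0 if it carries none.

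A feasible flow moves $m$ tokens, on distinct places, through the layers. If exactly one of two paired places holds a token, that token may stay or move to the other place. If both do, we have a *meeting*, and both places remain occupied. The cost is $mN$ minus the number of meetings.

In the Yes case, put tokens on all places of the given set and never move them. Each layer has at least $(1-\xi)m/2$ meetings, so $C^*\le(1+\xi)mN/2$.

In the No case, each set of $\mu n$ vertices spans at most $\xi m/2$ edges. Averaging over its subsets of that size shows that a set of at most $2\mu n$ vertices spans at most $3\xi m$ edges. Consequently, every $\theta\in[0,1]^{V(\Gamma)}$ with sum $\mu n$ satisfies

$$\sum_{vv'\in E(\Gamma)}\theta_v\theta_{v'}\le3\xi m.\tag{12}$$

Indeed, after orienting the edges arbitrarily, the bilinear form $\sum\theta_v\theta'_{v'}$ attains its maximum over such vectors at the indicators of two sets of size $\mu n$.

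A *plan* specifies the initial places of the tokens and, for each token and each layer, whether the token moves if it is alone. Every feasible flow follows some plan. The number of plans is at most $(\mathrm e/\mu)^m2^{mN}\le(2\mathrm e)^{mN}$.

Fix a plan and condition on the bijections before layer $i$. Let $\theta_v$ be the fraction of occupied places at $v$ just before that layer. Places are assigned to edge ends without replacement, so the probability that all edges of a given set $H$ host meetings is at most $\prod_{vv'\in H}\theta_v\theta_{v'}$. If $Y$ is the number of meetings in layer $i$, summing over $H$ and using (12) gives

$$\mathbb E\big[(1+1/\xi)^Y\big]\le\prod_{vv'\in E(\Gamma)}(1+\theta_v\theta_{v'}/\xi)\le\mathrm e^{3m}.$$

Multiply these bounds over the layers and apply Markov's inequality. The plan has at least $\epsilon mN/4$ meetings with probability at most $(\mathrm e^3\xi^{\epsilon/4})^{mN}$. A union bound over all plans shows that $C^*\ge(1-\epsilon/4)mN$ with probability at least $\frac23$.

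Since $(2-\epsilon)(1+\xi)/2<1-\epsilon/4$, a $(2-\epsilon)$-approximation algorithm would distinguish the two cases in randomized polynomial time. □

## 8 Further Work

For symmetric costs and $l<u$, the best possible guarantee lies strictly between 1 and 2, unless P = NP. Our bounds on it are far apart, and we have no reason to think that the analysis of REORIENT is tight. We do not know whether $\frac43$ is attainable, or whether 2 can be beaten without an algorithm for the asymmetric traveling salesman problem. We would also like to know whether Theorem 4 holds assuming only $\mathrm P\ne\mathrm{NP}$.
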